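# Bures-Wasserstein Gradient Descent Recovers a Rank-$r$ Matrix from Almost Every Initialization with $O(dr)$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maunu, Le Gouic and Rigollet recover a rank-$r$ positive semidefinite $d\times d$ matrix from Gaussian rank-one projections by Bures-Wasserstein gradient descent, and they prove that it converges locally. We show that it converges globally. For every $r\ge2$, with $\mathrm{poly}(\kappa)\,dr$ measurements, where $\kappa$ is the condition number, the objective has no spurious local minima at the exact rank, and the unmodified iteration recovers the matrix from almost every initialization. We also give a dimension-free basin with a linear rate of sharp order, and show that a polynomial dependence on $\kappa$ is necessary.

## 1 Introduction

Covariance sketching, phase retrieval and quantum state tomography all ask for a low-rank positive semidefinite (PSD) matrix given few linear measurements. In the rank-one model, the data are
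$$y_i=x_i^\top Sx_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the unknown PSD matrix $S\in\mathbb R^{d\times d}$ has rank $r$. Counting parameters shows that $n$ must be at least of order $dr$.

Maunu et al. (2023) recast this task as a Bures-Wasserstein (BW) barycenter problem and solved it by gradient descent with unit step. Their main theorem gives linear convergence when $r\ge3$ and $n$ is of order $dr$, provided that the initial objective gap is below a threshold carrying a factor $d^{-5}$. They observed convergence from random starting points, studied the population landscape for $r=1$, and conjectured global convergence for general rank and finite samples. We prove this for every $r\ge2$.

**Main contributions.**

1. With $\mathrm{poly}(\kappa)\,dr$ measurements, the objective has no spurious local minima at any search rank $p\ge\max(r,2)$. This includes $p=r$, and there are no logarithmic factors.
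2. BW gradient descent then recovers $S$ from almost every starting point, although the objective is not smooth.
3. For every $r\ge1$, it converges linearly in a ball whose radius depends only on the extreme nonzero eigenvalues of $S$. The rate has the best possible order.
4. Spurious local minima can exist with $c\sqrt\kappa\,d$ measurements when $r=2$.

**Related Work.** Convex programs solve (1.1) with $O(dr)$ measurements (Cai and Zhang, 2015; Chen et al., 2015). Guarantees for factored methods usually need a good initial point (Li et al., 2019; Charisopoulos et al., 2021). For $r=1$, BW gradient descent is the method of alternating projections, whose local convergence for complex Gaussian measurements was proved by Waldspurger (2018). Global rates for barycenter algorithms assume positive definite data (Chewi et al., 2020; Afham, 2026).

The closest work is McRae (2025b). He proves a deterministic inequality for second-order critical points of the objective studied here, and applies it to overparametrized phase retrieval. We use this inequality as our first step. Together with Lemma 5 below, it excludes spurious points when $p\ge C\operatorname{Tr}S/\lambda_r(S)$, which is always a large multiple of $r$. He does not analyze an algorithm. For the quartic least-squares loss, McRae (2025a) treats overparametrized PSD sensing. McRae (2026) reaches the exact rank with $O(dr\log d)$ asymmetric rank-one measurements, and notes that his argument does not cover (1.1). We know of no earlier global guarantee for (1.1) at the exact rank $r\ge2$ with order $dr$ measurements.

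**Notation.** The nonzero eigenvalues of $S$ are $\lambda_1\ge\dots\ge\lambda_r$. We set $\kappa=\lambda_1/\lambda_r$ and $\rho=\operatorname{Tr}S/\lambda_r\in[r,\kappa r]$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $N(A)^2=\|A\|_F^2+(\operatorname{Tr}A)^2$. We write $\mathbb E$ for expectation over a standard Gaussian vector $x$, and $\mathbb E_n$ for the average over $x_1,\dots,x_n$. The positive constants $c,C$ are universal and may change between lines.

**Outline.** Section 2 recalls the method, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the appendix.

## 2 The Bures-Wasserstein Barycenter Approach

### 2.1 The Barycenter Problem

Let $C_n=\mathbb E_nxx^\top$, $z_i=C_n^{-1/2}x_i$ and $S_n=C_n^{1/2}SC_n^{1/2}$. For factors of equal size, $d_{\rm BW}(ZZ^\top,YY^\top)=\min_O\|Z-YO\|_F$, where $O$ ranges over orthogonal matrices. Maunu et al. (2023) minimize
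$$F(\Sigma)=\frac1{2n}\sum_{i=1}^nd_{\rm BW}^2(\Sigma,y_iz_iz_i^\top).$$
Their Propositions 1 and 2 identify this with a square-root loss. For $U\in\mathbb R^{d\times p}$ and $Z=C_n^{1/2}U$, expanding the squares gives
$$F(ZZ^\top)-F(S_n)=f(U):=\frac1{2n}\sum_{i=1}^n\big(|U^\top x_i|-\sqrt{y_i}\big)^2.\tag{2.1}$$
We call $U$ and $Z$ *regular* if $U^\top x_i\ne0$ for all $i$. The function $f$ is analytic at regular points.

### 2.2 The Algorithm

BW gradient descent with unit step is the fixed-point iteration of Álvarez-Esteban et al. (2016). In factored form it reads
$$Z_{k+1}=\frac1n\sum_{i=1}^n\sqrt{y_i}\,z_i\theta_i^\top,\qquad\theta_i=\frac{Z_k^\top z_i}{|Z_k^\top z_i|},\qquad\Sigma_k=Z_kZ_k^\top.\tag{2.2}$$
If $Z_k^\top z_i=0$, we let $\theta_i$ be any unit vector. The estimate of $S$ is $C_n^{-1/2}\Sigma_kC_n^{-1/2}$.

## 3 Theoretical Results

**Assumption 1.** The data follow (1.1) with $d\ge2$ and independent standard Gaussian $x_i$. The matrix $S$ is fixed and has rank $r\ge1$.

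**Theorem 1.** *There are universal constants $c,C,C_0>0$ with the following property. Let Assumption 1 hold, put $L=(2\kappa)^{C_0}$, and let $n\ge Ldr$. Then, with probability at least $1-C\exp(-n/(Lr))$:*

1. *For every $p\ge\max(r,2)$, each local minimizer of $f$ on $\mathbb R^{d\times p}$ satisfies $UU^\top=S$. So does each regular point with $\nabla f=0$ and $\nabla^2f\succeq0$.*
2. *For every $p\ge\max(r,2)$ and Lebesgue-almost every $Z_0\in\mathbb R^{d\times p}$, the iterates (2.2) satisfy $\Sigma_k\to S_n$.*
3. *If $p=r\ge1$ and $d_{\rm BW}^2(\Sigma_0,S_n)\le\lambda_r/L$, then for all $k$,*
$$d_{\rm BW}^2(\Sigma_k,S_n)\le(1-c/\rho)^k\,d_{\rm BW}^2(\Sigma_0,S_n).\tag{3.1}$$

In particular, let $p=r\ge2$ and give $Z_0$ independent Gaussian entries. On the event of the theorem, the iterates almost surely enter the ball of part 3 and then converge linearly.

**Remark 2.** Some conclusions need only $n\ge Cdr$, whatever $\kappa$ is. With probability $1-Ce^{-cn}$, the matrix $S_n$ is then the unique minimizer of $F$, (3.1) holds in a data-dependent neighborhood of $S_n$, and parts 1 and 2 hold for $p\ge C\rho$.

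The proof has four ingredients.

- Exact Gaussian identities describe the population loss under rotations of $U$. The first derivative forces each principal angle between the ranges of $U$ and $S$ toward $0$ or $\pi/2$. The second derivative excludes $\pi/2$.
- Rank-one measurements have no useful upper restricted isometry property (RIP) in $\ell_2$. We prove a self-normalized substitute that transfers these identities to order $dr$ samples.
- The iteration expands volume near nonsmooth points, so it almost never converges to one.
- The same RIP substitute gives a one-step contraction near $S_n$.

The factor $L$ cannot be of smaller order than $\sqrt\kappa$.

**Theorem 3.** *Let Assumption 1 hold with $S=\operatorname{diag}(1,1/\kappa,0,\dots,0)$, and let $p=2$. Suppose that $d\ge C$ and $\max(Cd,\kappa)\le n\le c\sqrt\kappa\,d$. With probability at least $0.9$, $f$ has a local minimizer with $UU^\top\ne S$, and (2.2) fails to converge to $S_n$ from a nonempty open set of starting points.*

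The order of the contraction factor cannot be improved either.

**Proposition 4.** *Let Assumption 1 hold with $p=r<d$, $\operatorname{Tr}S\ge3\lambda_1$ and $n\ge Cdr$. With probability at least $0.9$, there are $\Sigma_0\ne S_n$ arbitrarily close to $S_n$ with $d_{\rm BW}^2(\Sigma_1,S_n)\ge(1-C/\rho)\,d_{\rm BW}^2(\Sigma_0,S_n)$.*

## 4 Limitations

We do not bound the time needed to reach the ball in part 3, and we give no rate for $p>r$. The exponent $C_0$ produced by the proof is large, while Theorem 3 only requires $C_0\ge1/2$. For $r=1$, the global statements need two columns. The analysis concerns a fixed $S$ and noiseless Gaussian measurements.

## 5 Conclusion

For a bounded condition number and $r\ge2$, BW gradient descent recovers $S$ from the optimal order of measurements without a special initialization or overparametrization. The sharp dependence on $\kappa$ and the iteration count from a random start remain open.

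## A Supplementary Proofs

Write $S=VV^\top$ with $V\in\mathbb R^{d\times r}$, and $\lambda=\lambda_r$. Given $U\in\mathbb R^{d\times p}$, set
$$\Sigma=UU^\top,\quad\Delta=\Sigma-S,\quad u=|U^\top x|,\quad b=|V^\top x|,\quad\xi=u-b,\quad\theta=U^\top x/u.$$
Let $P$ be the projection onto the range of $U$, let $P^\perp=I-P$, and let $\sigma$ be the $p$-th singular value of $U$. Almost surely, all $y_i$ are positive and the $x_i$ are in general position.

### A.1 Proof of Theorem 1

By scaling, we take $\operatorname{Tr}S=1$, so that $\lambda=1/\rho$ and $1/(\kappa r)\le\lambda\le\lambda_1\le\kappa/r$. In this section, $s\lesssim t$ means $s\le(2\kappa)^Ct$. A parameter is *small* if it is at most $(2\kappa)^{-C}$ for a large enough universal $C$.

#### A.1.1 RIP Conditions

The first lemma is a version of a known lower bound (Chen et al., 2015; Sun and Xu, 2026).

**Lemma 5.** *If $n\ge Cdr$, the following hold with probability $1-Ce^{-cn}$. We have $I/2\preceq C_n\preceq2I$, and $\mathbb E_n|x^\top Ax|\ge cN(A)$ for every symmetric $A$ with at most $2r$ negative eigenvalues. Consequently, for all $p$ and $U$,*
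$$\mathbb E_n\xi^2\ge cN(\Delta)^2/(\operatorname{Tr}\Sigma+\operatorname{Tr}S).\tag{A.1}$$

*Proof.* The bound on $C_n$ is standard. If $N(A)=1$, then $A$ has nuclear norm at most $1+2\sqrt{2r}$, and $\mathbb E(x^\top Ax)^2\ge1$. Hypercontractivity and the Paley-Zygmund inequality give $\mathbb E\min(1,|x^\top Ax|)\ge c$. By symmetrization and contraction, the expected uniform deviation of these bounded functions is at most
$$C\sqrt r\,\mathbb E\Big\|\frac1n\sum_i\epsilon_ix_ix_i^\top\Big\|\le C\sqrt{dr/n},$$
where the $\epsilon_i$ are random signs. The bounded differences inequality gives the stated probability. Finally, apply Cauchy-Schwarz to $x^\top\Delta x=\xi(u+b)$. ∎

The next lemma replaces the upper RIP. Its proof combines the dyadic decomposition of sparse vectors, as in Adamczak et al. (2010), with a decomposition by rank.

**Lemma 6.** *Let $dq\le n$. With probability $1-Ce^{-d}$, for all $K,Y\in\mathbb R^{d\times q}$ and all $\mathcal I\subset\{1,\dots,n\}$,*
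$$\frac1n\sum_{i\in\mathcal I}\frac{(x_i^\top KY^\top x_i)^2}{(1+|Y^\top x_i|)^2}\le C\sqrt{\frac{|\mathcal I|+dq}n}\,N(KY^\top)^2+C\frac dn\|K\|_F^2.$$

*Proof. Step 1: a bilinear bound.* Let $B(\alpha,A)=\sum_i\alpha_i(x_i^\top Ax_i-\operatorname{Tr}A)$. For fixed arguments, Bernstein's inequality gives, with probability $1-2e^{-t}$,
$$|B(\alpha,A)|\le C\big(\sqrt t\,|\alpha|\,\|A\|_F+t\,|\alpha|_\infty\|A\|\big).$$
For $j\ge0$ with $m_j:=2^jd\le2n$, let $\ell_j=\log(4n/m_j)$. Consider $m_j$-sparse $\alpha$ with $|\alpha|\le1$, and $A$ of rank at most $2^j$, such that either

- (i) $|\alpha|_\infty\le m_j^{-1/2}$ and $\|A\|_F\le1$, or
- (ii) $|\alpha|_\infty\le d^{-1/2}$ and $\|A\|\le2^{-j/2}$.

Both families have nets of size $\exp(Cm_j\ell_j)$. For $\alpha$, enumerate the supports and cover each resulting convex body by small copies of itself. For $A$, use the usual net of low-rank matrices (Candès and Plan, 2011), in Frobenius norm for (i) and operator norm for (ii). The error in $A$ splits into two small multiples of admissible matrices, so the supremum of $|B|$ is at most twice its maximum on the nets. Taking $t=Cm_j\ell_j$, we obtain with probability $1-Ce^{-d}$, for all $j$ and both families,
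$$|B|\le C\sqrt{m_j}\,\ell_j\le C(m_jn)^{1/4}.$$

Now let $A=KY^\top$, and let $\alpha$ be supported on $\mathcal I$ with $|\alpha|\le1$ and $|\alpha|_\infty\le d^{-1/2}$. Let $\alpha^j$ keep the $m_j$ entries of largest magnitude, and let $A^j$ keep the $2^j$ leading singular components. Then
$$B(\alpha^j,A^j)-B(\alpha^{j-1},A^{j-1})=B(\alpha^j-\alpha^{j-1},A^j)+B(\alpha^{j-1},A^j-A^{j-1}).$$
Up to a factor $\sqrt2\|A\|_F$, these terms are of types (i) and (ii), and $B(\alpha^0,A^0)$ is of type (i). Summing until $m_j\ge\max(|\mathcal I|,dq)$ gives
$$|B(\alpha,A)|\le T:=C(mn)^{1/4}\|A\|_F,\qquad m=|\mathcal I|+dq.$$

*Step 2: all but $d$ indices.* Let $h_i=x_i^\top Ax_i-\operatorname{Tr}A$. Let $\mathcal I_0\subset\mathcal I$ index the $\min(d,|\mathcal I|)$ largest $|h_i|$, and let $h'$ be the restriction of $h$ to $\mathcal I\setminus\mathcal I_0$. Testing with $\alpha=d^{-1/2}\operatorname{sign}(h)1_{\mathcal I_0}$ gives $|h'|_\infty\le T/\sqrt d$. If $|h'|>T$, then $\alpha=h'/|h'|$ is admissible and contradicts Step 1. Hence
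$$\sum_{i\in\mathcal I\setminus\mathcal I_0}(x_i^\top Ax_i)^2\le2T^2+2|\mathcal I|(\operatorname{Tr}A)^2\le C\sqrt{mn}\,N(A)^2.$$

*Step 3: the remaining indices.* Let $\ell=\lceil\log(en/d)\rceil$, and let $X_{\mathcal J}$ have rows $x_i^\top$, $i\in\mathcal J$. Gaussian concentration and a union bound give, with probability $1-Ce^{-d}$,
$$\|X_{\mathcal J}\|^2\le C\Big(d+|\mathcal J|\log\frac{en}{|\mathcal J|}\Big)\ \text{ for all }\mathcal J,\qquad\sup_\Pi\|X_{\mathcal J}\Pi\|_F^2\le Cd\ell\ \text{ for }|\mathcal J|\le d.$$
Here $\Pi$ ranges over orthogonal projections of rank at most $\ell$. For the second bound, note that $\sup_\Pi\|X_{\mathcal J}\Pi\|_F$ is 1-Lipschitz with mean at most $2\sqrt{d\ell}$, and that there are at most $e^{d\ell}$ sets. In particular, the singular values of $X_{\mathcal I_0}$ after the $\ell$-th are at most $C\sqrt d$.

Let $\Pi$ project onto the leading $\min(\ell,d)$ left singular vectors of $K$, and put $K'=(I-\Pi)K$, so that $\ell\|K'\|^2\le\|K\|_F^2$. Split $A=K'Y^\top+\Pi A$. The first part contributes to the sum over $\mathcal I_0$ at most
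$$\|X_{\mathcal I_0}K'\|_F^2\le Cd\ell\|K'\|^2+Cd\|K'\|_F^2\le Cd\|K\|_F^2.$$
For the second part, let $\mathcal I_1=\{i\in\mathcal I_0:|\Pi x_i|>\ell\}$. Then $|\mathcal I_1|\le Cd/\ell$, so $\|X_{\mathcal I_1}\|^2\le Cd$, and these indices contribute at most $Cd\|K\|_F^2$. For the others, $|x_i^\top\Pi Ax_i|\le\ell|Ax_i|$. They contribute at most $Cd\ell^3\|A\|_F^2\le C\sqrt{dn}\,\|A\|_F^2$. ∎

**Lemma 7.** *Fix $\tau\le1/(e\kappa)$ and $q\ge1$. Then $\mathbb P(b<\tau)\le\tau^{r/2}$, and the following hold with probability $1-Ce^{-d}$.*

*(a) $\|\mathbb E_n[xx^\top1_{b<\tau}]\|\le C(\tau^{r/4}+d/n)$.*

*(b) We have $|(\mathbb E_n-\mathbb E)1_{\varphi>s}|\le C\sqrt{dq/n}$ for all $s\in\mathbb R$ and all functions*
$$\varphi=1_{\{b\ge\tau,\ u\ge\tau b\}}\,\omega\,(x^\top KY^\top x)(x^\top K'Y'^\top x),\qquad\omega\in\Big\{\frac1{u(u+b)},\frac b{u^3}\Big\},\tag{A.2}$$
*with $U,K,Y,K',Y'\in\mathbb R^{d\times q}$.*

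*Proof.* Recall the Chernoff bound $(se^{1-s})^{r/2}$ for $\mathbb P(\chi_r^2\le sr)$ when $s\le1$, and for $\mathbb P(\chi_r^2\ge sr)$ when $s\ge1$. Since $b^2\ge\lambda\chi_r^2$, it gives $\mathbb P(b<\tau)\le(e\kappa\tau^2)^{r/2}\le\tau^{r/2}$.

For a unit vector $w$, Cauchy-Schwarz gives $\mathbb E\exp(\langle w,x\rangle^21_{b<\tau}/8)\le1+2\tau^{r/4}$. Markov's inequality and a net of the sphere prove (a).

For (b), the condition $\varphi>s$ is a fixed semialgebraic condition on $s,\tau,u^2,b^2$ and the two quadratic forms. By quantifier elimination, it is a Boolean combination of a bounded number of polynomial inequalities of bounded degree in $O(dq)$ parameters. Such a class has VC dimension $O(dq)$ (Goldberg and Jerrum, 1995, Theorem 2.2). The VC inequality and bounded differences give (b). ∎

#### A.1.2 Rotations in the Population Setting

We show that the population loss behaves under rotations much like the trace functional of Brockett (1991).

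**Lemma 8.** *Let $\operatorname{rank}U=p\ge2$, $\operatorname{Tr}\Sigma\le4$ and $M=P^\perp SP$.*

*(a) $\mathbb E[(b/u-1)x^\top Mx]\ge c\|M\|_F^2$.*

*(b) Let $w\in\ker\Sigma$ and $a\in\ker S$ be unit vectors. Put $\gamma=\langle w,a\rangle$, $\Omega=wa^\top-aw^\top$ and*
$$\Psi_{w,a}(x)=-\frac12\frac{d^2}{dt^2}\Big|_{t=0}\big(|(e^{t\Omega}U)^\top x|-b\big)^2.$$
*Then*
$$\mathbb E\Psi_{w,a}\ge c\,(w^\top Sw)(a^\top\Sigma a)-\frac{|\gamma|\,|Sw|\,|\Sigma a|}{\sqrt{r\lambda\,p\sigma^2}}.$$

*Proof.* Apply the identity $1/u=(2\pi)^{-1/2}\int_0^\infty e^{-tu^2/2}t^{-1/2}dt$ to both $u$ and $b$. Whenever $h/(ub)$ is integrable,
$$\mathbb E\frac h{ub}=\int\mathbb E_{\mathcal N(0,R)}[h]\,d\mu,\qquad R=(I+t\Sigma+sS)^{-1},\quad d\mu=\frac{\sqrt{\det R}}{2\pi\sqrt{st}}\,ds\,dt.\tag{A.3}$$
The square $(0,1]^2$ has $\mu$-measure at least $c$. On it, $R\succeq I/6$ and $Q:=I-R\succeq(t\Sigma+sS)/6$.

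(a) The matrix $M$ is traceless, and $u$ depends only on $Px$. Gaussian integration by parts in $P^\perp x$ gives
$$\mathbb E[(b/u-1)x^\top Mx]=\mathbb E\frac{x^\top SMx}{ub}=\int\langle M,T\rangle\,d\mu,\qquad T=P^\perp SRP.$$
From $P^\perp R^{-1}RP=0$ we get $P^\perp RP=-sT$. With $S_\perp=P^\perp SP^\perp$, it follows that $T=MPRP-sS_\perp T$, so
$$T=(I+sS_\perp)^{-1}M\,PRP.$$
Thus $\langle M,T\rangle\ge0$ everywhere, and $\langle M,T\rangle\ge\|M\|_F^2/12$ on the square.

(b) Let $\mathcal D=\langle\Omega x,\nabla\rangle$, so that $\Psi_{w,a}=b\,\mathcal D^2u-\frac12\mathcal D^2(u^2)$. Rotations preserve the Gaussian measure, so $\mathcal D$ is skew-adjoint. We may integrate by parts because $b$ is Lipschitz and the weak second derivatives of $u$ are $O(1/u)$, which is integrable for $p\ge2$. Using $\Sigma w=Sa=0$, we obtain
$$\mathbb E\Psi_{w,a}=-\mathbb E[\mathcal Db\,\mathcal Du]=\mathbb E\frac{\langle Sw,x\rangle\langle w,x\rangle\langle\Sigma a,x\rangle\langle a,x\rangle}{ub}.$$
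Put $\beta=w^\top SR\Sigma a$. Since $Qw=sRSw$ and $Qa=tR\Sigma a$,
$$w^\top SRa=-t\beta,\qquad w^\top R\Sigma a=-s\beta,\qquad w^\top Ra=\gamma+st\beta.$$
By Wick's formula, the numerator has $\mathcal N(0,R)$-expectation
$$\frac{(w^\top Qw)(a^\top Qa)}{st}+2st\beta^2+\gamma\beta.$$
The first two terms are nonnegative, and the first is at least $(w^\top Sw)(a^\top\Sigma a)/36$ on the square. By (A.3) and Cauchy-Schwarz,
$$\Big|\int\beta\,d\mu\Big|^2\le\mathbb E\frac{\langle Sw,x\rangle^2}{b^2}\ \mathbb E\frac{\langle\Sigma a,x\rangle^2}{u^2}\le\frac{|Sw|^2}{r\lambda}\,\frac{|\Sigma a|^2}{p\sigma^2}.$$
The last step uses $u\ge\sigma|Px|$, the analogous bound for $b$, and rotation invariance. ∎

#### A.1.3 Second Order Optimality

We prove part 1. If $U$ is not regular, the one-sided derivatives satisfy
$$f'(U;K)+f'(U;-K)=-2\,\mathbb E_n\big[b\,|K^\top x|\,1_{u=0}\big]<0$$
for some $K$, so $U$ is not a local minimizer. It remains to derive a contradiction when $U$ is regular, $\nabla f(U)=0$, $\nabla^2f(U)\succeq0$ and $D:=N(\Delta)>0$.

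*Step 1: a priori bounds.* This step follows McRae (2025b, Theorem 2). Let $G=\mathbb E_n[(b/u-1)xx^\top]$. Stationarity means $GU=0$. Hence $\mathbb E_nu^2=\mathbb E_nub$, which gives $\mathbb E_nu^2\le\mathbb E_nb^2$ and $\operatorname{Tr}\Sigma\le4$. For every $H$ of the form $V-UT$,
$$\mathcal E:=\mathbb E_n[\xi^2(1+b/u)]=\langle G,S-\Sigma\rangle=\langle G,HH^\top\rangle.\tag{A.4}$$
The Hessian inequality in the direction $w\zeta^\top$, with $|\zeta|=1$, reads
$$w^\top Gw\le\mathbb E_n[(b/u)\langle\theta,\zeta\rangle^2\langle w,x\rangle^2].\tag{A.5}$$
Summing over an orthonormal basis of vectors $\zeta$ gives $G\preceq C_n/(p-1)$. Let $W=P^\perp V$, and note that $\lambda\|W\|_F^2\le\|P^\perp S\|_F^2\le D^2$. By (A.1) and (A.4),
$$cD^2\le\mathcal E\le\frac{2\|W\|_F^2}{p-1}\le\frac{2\rho D^2}{p-1}.\tag{A.6}$$
Thus $p\le C\rho$. We use Lemmas 6 and 7 with $q=\lceil C\kappa r\rceil\ge2p$, padding matrices with zero columns as needed. Since $p-1\ge r/2$, we also have $\mathcal E\lesssim D^2$.

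For small $\tau$, define the bad set $\mathcal B=\{b<\tau\}\cup\{u<\tau b\}$. Call a function $\Gamma\ge0$ an *envelope* if $\Gamma\lesssim(u+b)^2$ and $\Gamma\le x^\top Bx$ for some $B\succeq0$ with $\operatorname{Tr}B\lesssim rD^2$. On $\{u<\tau b\}$ we have $(u+b)^2\le9\tau\xi^2b/u$. Together with Lemma 7(a) and $r\tau^{r/4}\le C\tau^{1/8}$, this gives, for every envelope,
$$\mathbb E_n[\Gamma1_{\mathcal B}]\lesssim(\tau^{1/8}+dr/n)D^2.\tag{A.7}$$

*Step 2: the smallest singular value.* Let $\Pi$ be the spectral projection of $\Sigma$ for the eigenvalues at least $\lambda/2$, and let $H=(I-\Pi)V$. Then $|H^\top x|\le b+\sqrt{2\kappa}\,u$.

Let $h$ and $v$ be unit eigenvectors of $\Sigma$ and $S$, with eigenvalues $s<\lambda/2$ and $\lambda_j$. Then $h^\top\Delta v=(s-\lambda_j)\langle h,v\rangle$, so $\lambda_j\langle h,v\rangle^2\le4(h^\top\Delta v)^2/\lambda$. Summing over eigenbases gives $\|H\|_F^2\le4D^2/\lambda$.

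Choose a unit $\zeta$ with $|U\zeta|=\sigma$. Then $\Gamma=\langle\theta,\zeta\rangle^2|H^\top x|^2$ is an envelope. By (A.4) and (A.5),
$$\mathbb E_n\xi^2\le\mathbb E_n[(b/u)(\Gamma-\xi^2)].$$
The integrand on the right is $\lesssim\Gamma$. This is clear if $\Gamma\le\xi^2$ or $b\le2u$. Otherwise $\Gamma-\xi^2\le(b+\sqrt{2\kappa}\,u)^2-(b-u)^2\lesssim ub$, and $b^2\le4\xi^2\le4\Gamma$. Therefore $D^2\lesssim\mathbb E_n\Gamma$.

Off $\mathcal B$ we have $u\ge\tau^2$. With $Y=U\zeta/\tau^2$, this gives
$$|\langle\theta,\zeta\rangle|\le\min(1,|Y^\top x|)\le\frac{2|Y^\top x|}{1+|Y^\top x|}.$$
Apply Lemma 6 with $K$ equal to each column of $H$ in turn, and add (A.7). We get
$$D^2\lesssim\big(r\sigma^2\tau^{-4}+\tau^{1/8}+dr/n\big)D^2.$$
Fix $\tau=\tau_1=(2\kappa)^{-C}$ with $C$ large. Since $dr/n$ is small, we conclude that
$$1/r\lesssim\sigma^2\le4/r.\tag{A.8}$$
In particular, $U$ has rank $p$.

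*Step 3: test directions.* Choose principal vectors
$$v_j=\cos\alpha_j\,e_j+\sin\alpha_j\,w_j,\qquad j=1,\dots,r.$$
Here the $v_j$ form an orthonormal basis of the range of $S$, the $e_j$ are orthonormal in the range of $U$, and the $w_j$ with $\alpha_j\ne0$ are orthonormal in $\ker\Sigma$. Let $J=\{j:\alpha_j>\pi/4\}$ and $M=P^\perp SP$. Since $w_j^\top Me_j=\sin\alpha_j\cos\alpha_j\,v_j^\top Sv_j$,
$$\sum_{j\in J}\cos^2\alpha_j+\sum_{j\notin J}\sin^2\alpha_j\le2\|M\|_F^2/\lambda^2.\tag{A.9}$$
Also $\|W\|_F^2\le\lambda_1\sum_j\sin^2\alpha_j$, so (A.6) implies
$$D^2\lesssim|J|/r^2+\|M\|_F^2.\tag{A.10}$$
We will show that both terms on the right are small multiples of $D^2$.

The vectors $\sin\alpha_j\,e_j-\cos\alpha_j\,w_j$, $j\in J$, are orthonormal and lie in $\ker S$. Choose an orthonormal basis $(a_j)_{j\in J}$ of their span that diagonalizes the quadratic form of $\Sigma$ there. The vectors $U^\top a_j$ are then orthogonal. Put $\gamma_j=\langle w_j,a_j\rangle$ and $c_j=\sigma^2/(a_j^\top\Sigma a_j)$. From now on, sums over $j$ run over $J$. Since $|Pa_j|^2\ge1/2$ and $\Sigma a_j=\Delta a_j$,
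$$c_j\le2,\qquad\sum_j|\Sigma a_j|^2\le D^2,\qquad\sigma^4|J|\le4D^2,\qquad\sum_j\gamma_j^2\le\sum_j\cos^2\alpha_j.\tag{A.11}$$
The last bound holds because its right side equals $\sum_{j,l\in J}\langle w_j,a_l\rangle^2$. Define
$$\Psi_1=(b/u-1)x^\top Mx,\qquad\Psi_2=\sum_jc_j\Psi_{w_j,a_j}.$$
The optimality conditions give
$$\mathbb E_n\Psi_1=0,\qquad\mathbb E_n\Psi_2\le0.\tag{A.12}$$

Let $K_0$ have columns $\sigma w_j$, $j\in J$. With $U^+$ the pseudoinverse, set
$$K_1=M(U^+)^\top,\qquad K_2=\sum_jc_j(\gamma_jw_j-a_j)a_j^\top U,\qquad K_3=[\Delta(U^+)^\top,\,-W].$$
In Lemma 8 we have $\Omega U=wa^\top U$ and $\Omega^2U=(\gamma w-a)a^\top U$. Differentiating therefore gives
$$\Psi_2=\Big(\frac bu-1\Big)x^\top A_2x-\frac b{u^3}\sum_jc_j\langle w_j,x\rangle^2\langle\Sigma a_j,x\rangle^2,\qquad A_2=K_0K_0^\top+K_2U^\top.\tag{A.13}$$
Moreover $M=K_1U^\top$, and
$$\frac bu-1=-\frac{x^\top A_3x}{u(u+b)},\qquad A_3=K_3[U,V]^\top=\Delta P+P^\perp\Delta.\tag{A.14}$$

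We claim that
$$\|K_l\|_F^2\lesssim rD^2\ \ (l\le3),\qquad|K_l^\top x|\lesssim u+b\ \ (l\le2),\qquad N(M),N(A_2),N(A_3)\le CD.\tag{A.15}$$

- The Frobenius bounds follow from (A.6), (A.8), (A.11), the identity $M=-P^\perp\Delta P$, and $c_j|U^\top a_j|\le\sqrt2\sigma$.
- We have $|Px|\le u/\sigma$ and $\sum_j\langle v_j,x\rangle^2\le b^2/\lambda$. As $\sin\alpha_j\ge1/\sqrt2$ on $J$, both $\sum_j\langle w_j,x\rangle^2$ and $\sum_j\langle a_j,x\rangle^2$ are $\lesssim r(u+b)^2$. This gives the pointwise bound for $K_0$, and for $K_2$ by orthogonality of the $U^\top a_j$. For $K_1$, use $|K_1^\top x|\le|Sx-SPx|/\sigma\le(\sqrt{\lambda_1}\,b+\lambda_1u/\sigma)/\sigma$.
- Finally, $\operatorname{Tr}M=\operatorname{Tr}A_2=0$ and $\operatorname{Tr}A_3=\operatorname{Tr}\Delta$. Clearly $\|M\|_F\le D$ and $\|A_3\|_F\le2D$, while (A.11) gives $\|K_0K_0^\top\|_F\le2D$ and $\|K_2U^\top\|_F\le4D$.

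*Step 4: comparison with the population.* Take a new small $\tau$, with bad set $\mathcal B$. We show that for $l=1,2$,
$$\mathbb E\Psi_l-\mathbb E_n\Psi_l\lesssim\varepsilon D^2,\qquad\varepsilon:=\tau^{1/32}+\tau^{-5}(dr/n)^{1/8}.\tag{A.16}$$

First consider $\mathcal B$. By (A.14), $|\xi|\le|K_3^\top x|$, so $\Gamma=\xi^2+\sum_{l\le2}|K_l^\top x|^2$ is an envelope. The sum over $j$ in (A.13) is at most $u^2|K_0^\top x|^2$. It follows that
$$-C\Gamma\le\Psi_l\le C(1+b/u)\Gamma.$$
Thus (A.7) controls the empirical contribution of $\mathcal B$. For the population contribution, (A.8) and the chi-square bounds give
$$\mathbb P(\mathcal B)\le\mathbb P(b<\tau)+\mathbb P(u<\tau^{1/2})+\mathbb P(b>\tau^{-1/2})\le3\tau^{r/4}.$$
Since $p\ge2$, we have $\|1/u\|_{L^{7/4}}\le C/(\sigma\sqrt p)\lesssim1$, and hence $\|1+b/u\|_{L^{3/2}}\lesssim1$. Also $\|\Gamma\|_{L^{12}}\lesssim rD^2$. Hölder's inequality yields
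$$\mathbb E[(1+b/u)\Gamma1_{\mathcal B}]\lesssim r\tau^{r/16}D^2\lesssim\tau^{1/32}D^2.$$

Now consider the complement. Call $A=KY^\top$, with $K,Y\in\mathbb R^{d\times q}$, *tame* if
$$N(A)\lesssim D,\qquad\|K\|_F^2\lesssim rD^2,\qquad|Y^\top x|\lesssim u+b.$$
By (A.15), the matrices $M$, $A_2=[K_0,K_2][K_0,U]^\top$ and $A_3$ are tame. So is $(Dw_j/\sigma)(\sigma\Sigma a_j/|\Sigma a_j|)^\top$ for each $j$. By (A.11), (A.13) and (A.14), $\Psi_l1_{\mathcal B^c}$ is a linear combination of functions $\varphi$ of the form (A.2) built from tame matrices. The absolute values of the coefficients sum to at most $3$.

Off $\mathcal B$ we have $\omega\le9\tau^{-5}(1+u+b)^{-2}$. Put $\eta=\sqrt{dq/n}\le1$. Lemma 6, Cauchy-Schwarz and hypercontractivity give a number $\Lambda\lesssim\tau^{-5}D^2$ such that
$$\frac1n\sum_{i\in\mathcal I}|\varphi(x_i)|\le\Lambda\sqrt{|\mathcal I|/n+\eta^2}\ \text{ for all }\mathcal I,\qquad\mathbb E\varphi^2\le\Lambda^2.$$
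Clip $\varphi$ at $\pm\Lambda/\sqrt\eta$. This affects at most $2n\sqrt\eta$ samples, so it changes $\mathbb E_n\varphi$ by at most $2\Lambda\eta^{1/4}$. It changes $\mathbb E\varphi$ by at most $\Lambda\sqrt\eta$. Integrating Lemma 7(b) over the levels shows that the two means of the clipped function differ by at most $C\Lambda\sqrt\eta$. This proves (A.16).

*Step 5: conclusion.* Take $\tau=\tau_2=(2\kappa)^{-C}$ and then $dr/n$ small enough that $\varepsilon$ is small. By (A.12), (A.16) and Lemma 8(a), $\|M\|_F^2\lesssim\varepsilon D^2$. For $j\in J$ we have $w_j^\top Sw_j\ge\lambda/2$. Lemma 8(b), together with (A.8), (A.9) and (A.11), therefore gives
$$\frac{|J|}{r^2}\lesssim\sigma^2\lambda|J|\lesssim\varepsilon D^2+\lambda_1\Big(\sum_j\gamma_j^2\Big)^{1/2}D\lesssim\varepsilon D^2+\|M\|_FD\lesssim\sqrt\varepsilon\,D^2.$$
Now (A.10) reads $D^2\lesssim\sqrt\varepsilon\,D^2$, a contradiction. ∎

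#### A.1.4 Descent and Global Convergence

We prove part 2. Let $g(Z)=\frac1n\sum_i\sqrt{y_i}\,|Z^\top z_i|$, which is a norm. Then
$$\tilde f(Z):=f(C_n^{-1/2}Z)=\tfrac12\|Z\|_F^2-g(Z)+\text{const}.$$
At regular points, (2.2) is $Z_{k+1}=\nabla g(Z_k)=Z_k-\nabla\tilde f(Z_k)$, and it depends only on the direction of $Z_k$. Let $\mathcal O$ be the set of regular points of rank at least two on the unit sphere of $\mathbb R^{d\times p}$. It is open and has full measure. Define $\phi=\nabla g/\|\nabla g\|_F$ on $\mathcal O$.

*The map $\phi$ is an injective local diffeomorphism.* We have
$$\nabla^2g(Z)[K,K]=\frac1n\sum_i\sqrt{y_i}\,\frac{|Z^\top z_i\wedge K^\top z_i|^2}{|Z^\top z_i|^3}.$$
On the sphere, this is at least a data-dependent positive constant times $Q_Z(K)=\sum_i|Z^\top z_i\wedge K^\top z_i|^2$. Each coordinate of $Z^\top z\wedge K^\top z$ is a quadratic form in $z$ with at most two negative eigenvalues. By Lemma 5, $Q_Z(K)=0$ forces these forms to vanish identically. Then $K^\top z=s(z)Z^\top z$ whenever $Z^\top z\ne0$. If $Z^\top z$ and $Z^\top z'$ are independent, linearity gives $s(z)=s(z+z')=s(z')$. So $K\in\mathbb RZ$ when $\operatorname{rank}Z\ge2$.

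Consequently, $\nabla^2g(Z)$ is positive definite on $Z^\perp$ for $Z\in\mathcal O$. By continuity of $Q_Z$, this holds uniformly near any point of rank at least two, regular or not. The Jacobian of $\phi$ is
$$g(Z)\,\|\nabla g(Z)\|_F^{-dp}\,\det\big(\nabla^2g(Z)|_{Z^\perp}\big)>0.\tag{A.17}$$
If $\phi(Z)=\phi(Z')$, then $\nabla g(Z)=\nabla g(Z')$, since gradients of a norm have dual norm one. Then $g$ is affine on $[Z,Z']$, so $Z'-Z\in\mathbb RZ$, and hence $Z'=Z$.

Preimages of null sets under $\phi$ are therefore null, and almost every orbit stays in $\mathcal O$. We consider only such orbits.

*Each orbit converges.* We follow Absil et al. (2005). The iterates are bounded, and convexity of $g$ gives the descent inequality
$$\tilde f(Z_{k+1})\le\tilde f(Z_k)-\tfrac12\|Z_{k+1}-Z_k\|_F^2.$$
We use the following form of the Łojasiewicz inequality (Kurdyka, 1998). If $h>0$ is $C^1$ and semialgebraic on a bounded open set, there are $c'>0$ and $\alpha\in[0,1)$ with $|\nabla h|\ge c'h^\alpha$ wherever $h$ is close enough to zero. Apply it to $h=\tilde f-\lim_k\tilde f(Z_k)$ on the regular points of a large ball where $h>0$. Either the orbit becomes constant or, for large $k$,
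$$h(Z_k)^{1-\alpha}-h(Z_{k+1})^{1-\alpha}\ge\tfrac12(1-\alpha)c'\,\|Z_{k+1}-Z_k\|_F.\tag{A.18}$$
Thus $Z_k$ has a limit $Z_*$. It is nonzero, because it has dual norm one. If $Z_*Z_*^\top\ne S_n$, there are three cases.

*Case 1: $Z_*$ is regular.* It is then a fixed point. By part 1, $\nabla^2g(Z_*)=I-\nabla^2\tilde f(Z_*)$ has an eigenvalue above one. In the chart $Z_*+Z_*^\perp$ for directions, the derivative of $\phi$ is the PSD operator $\nabla^2g(Z_*)|_{Z_*^\perp}$. It may be singular, so we give the usual saddle argument (compare Lee et al., 2016) directly.

Split $Z_*^\perp$ into spectral subspaces $E_+$, with eigenvalues at least $1+4s$ for some $s>0$, and $E_0$, with eigenvalues in $[0,1]$. On a small ball, the nonlinear remainder of $\phi$ is $s$-Lipschitz. Suppose that two distinct orbits stay in this ball and that their difference $\delta$ has $|\delta_+|\ge|\delta_0|$. This inequality then persists, and $|\delta_+|$ grows by a factor at least $1+2s$ at every step, which is impossible. So the points whose orbits stay in the ball lie in a Lipschitz graph over $E_0$, which is null.

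*Case 2: $Z_*$ is not regular and has rank at least two.* Near its direction, the eigenvalues of $\nabla^2g(Z)|_{Z^\perp}$ are bounded below. Their sum is $\frac{p-1}n\sum_i\sqrt{y_i}\,|z_i|^2/|Z^\top z_i|$, which tends to infinity. The other factors in (A.17) are bounded below, so the Jacobian is at least $2$ in some neighborhood. Let $\mathcal T$ be the set of points whose orbits stay there. Since $\phi$ is injective and $\phi(\mathcal T)\subset\mathcal T$, we have $2\operatorname{vol}\mathcal T\le\operatorname{vol}\mathcal T$. So $\mathcal T$ is null.

*Case 3: $Z_*=a\zeta^\top$, with $|\zeta|=1$, is not regular.* We show that for almost all data this cannot occur. Along a subsequence, (2.2) gives $a\zeta^\top=\frac1n\sum_i\sqrt{y_i}\,z_i\theta_i^\top$ with unit vectors $\theta_i$. If $\langle a,z_i\rangle\ne0$, then $\theta_i=\pm\zeta$. The other $z_i$ lie in a hyperplane, so they are linearly independent by general position. Multiplying on the right by $I-\zeta\zeta^\top$ shows that $\theta_i=\pm\zeta$ for them too. Thus $a=\frac1n\sum_i\epsilon_i\sqrt{y_i}\,z_i$ for some signs $\epsilon_i$, and $\langle a,z_j\rangle=0$ for some $j$.

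Put $B=\sum_{i\ne j}x_ix_i^\top$. By the Sherman-Morrison formula, the last equation is equivalent to
$$x_j^\top B^{-1}\sum_{i\ne j}\epsilon_i\sqrt{y_i}\,x_i+\epsilon_j|V^\top x_j|\,x_j^\top B^{-1}x_j=0.$$
Given the other samples and the direction of $x_j$, this holds for at most one value of $|x_j|>0$. So it has probability zero for each of the finitely many choices of $j$ and signs.

Countably many of the neighborhoods from Cases 1 and 2 cover all remaining bad limit directions. An orbit with such a limit eventually stays in one of them. Its starting point therefore lies in a countable union of preimages of null sets. ∎

#### A.1.5 Local Linear Convergence

We prove part 3. Let $Z=C_n^{1/2}U$ be the current iterate, and let $\delta=d_{\rm BW}(ZZ^\top,S_n)$, with $\delta^2\le\lambda/L$. Rotate $V$ so that $H=U-V$ has $\|C_n^{1/2}H\|_F=\delta$. Then $\|H\|_F^2\le2\delta^2$ and $\operatorname{Tr}\Sigma\le4$. Tu et al. (2016, Lemma 5.4) show that $\|\Delta\|_F^2\ge2(\sqrt2-1)\lambda\min_O\|U-VO\|_F^2$. With (A.1), this gives
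$$\mathbb E_n\xi^2\ge c\lambda\delta^2.$$

The step subtracts $C_n^{-1/2}\mathbb E_n[\xi x\theta^\top]$ from $Z$. By Cauchy-Schwarz, this matrix has squared Frobenius norm at most $\mathbb E_n\xi^2$. Put $\psi=b-\langle\theta,V^\top x\rangle$, so that $\langle\theta,H^\top x\rangle=\xi+\psi$. The next distance $\delta_+$ satisfies
$$\delta_+^2\le\delta^2-2\mathbb E_n[\xi(\xi+\psi)]+\mathbb E_n\xi^2\le\delta^2-\tfrac12\mathbb E_n\xi^2+2\mathbb E_n\psi^2.\tag{A.19}$$
Since $\psi=\frac b2|\theta-V^\top x/b|^2$ and $|\theta-V^\top x/b|\le2\min(1,|H^\top x|/b)$, we have
$$0\le\psi\le2|H^\top x|\min(1,|H^\top x|/b).\tag{A.20}$$
These statements also hold when $u=0$ and $\theta$ is any unit vector. Use Lemma 7(a) on $\{b<\tau\}$, and Lemma 6 with $K=H$ and $Y=H/\tau$ elsewhere. This gives
$$\mathbb E_n\psi^2\le C\big(\tau^{r/4}+d/n+\delta^2/\tau^2\big)\delta^2.$$
Choose $\tau=\tau_3=(2\kappa)^{-C}$ and then $C_0$ large enough that $\mathbb E_n\psi^2\le\frac18\mathbb E_n\xi^2$. Now (A.19) gives $\delta_+^2\le(1-c\lambda)\delta^2$, and (3.1) follows by induction. ∎

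#### A.1.6 Conclusion of the Proof

We used Lemma 5, Lemma 6 for one value of $q$, and Lemma 7 for three deterministic values of $\tau$. These events fail with probability at most $Ce^{-d}$.

To obtain the stated probability, pad each $x_i$ with independent Gaussian coordinates up to dimension $d'=\lfloor n/(Lr)\rfloor\ge d$. Apply Lemmas 6 and 7 there, and restrict to matrices supported on the first $d$ coordinates. Their conclusions then hold with $d'$ in place of $d$, with probability $1-Ce^{-d'}$. The proofs above only require $d'r/n\le1/L$. This proves Theorem 1.

Remark 2 uses only Lemma 5. Uniqueness follows from (A.1). The case $p\ge C\rho$ follows from (A.6) and Section A.1.4. For the local rate, (A.20) gives $\mathbb E_n\psi^2=O(\delta^4)$ for fixed data, and (A.19) applies. ∎

### A.2 Suboptimal Stationary Points: Proof of Theorem 3

Here $\lambda=1/\kappa$ and $V=[e_1,\sqrt\lambda\,e_2]$, where $e_1,e_2$ are standard basis vectors. We construct a disconnected sublevel set of $f$. Fix a sufficiently small universal $\varepsilon>0$.

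Let $w$ be the first sample whose coordinates satisfy $|w_1|\le\sqrt\lambda/8$ and $1\le w_2\le2$. Each sample qualifies with probability between $c\sqrt\lambda$ and $1/2$, and $n\sqrt\lambda\ge\sqrt n$. Let $\bar w$ be $w$ with its first two coordinates set to zero. With probability at least $0.95$, the sample $w$ exists, $d/2\le|\bar w|^2\le|w|^2\le2d$, and the conclusions of Lemma 5 hold. Define
$$U'=\big[e_1,\ \sqrt\lambda\,(e_2-2w_2\bar w/|\bar w|^2)\big].$$
Then $U'^\top w=(w_1,-\sqrt\lambda\,w_2)$, so the residual at $w$ vanishes. At any other sample $x$, put $h=-2\sqrt\lambda\,w_2\langle\bar w,x\rangle/|\bar w|^2$. Since $|\xi|\le|h|$ and $\xi=(u^2-b^2)/(u+b)$,
$$|\xi|\le|h|\min\Big(1,\frac{2\sqrt\lambda\,|\langle e_2,x\rangle|+|h|}{|\langle e_1,x\rangle|}\Big).$$
Given $w$ and its index, the density of $x$ is at most twice the Gaussian density. Under the Gaussian law, $h$ has variance at most $C\lambda/d$ and is independent of the first two coordinates. Also $\mathbb E\min(1,s^2/\langle e_1,x\rangle^2)\le Cs$ for $s\ge0$. Hence $\xi^2$ has conditional mean at most $C\lambda^{3/2}/d$. By Markov's inequality and $n\le c\sqrt\kappa\,d$, with conditional probability at least $0.95$,
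$$f(U')\le C\lambda^{3/2}/d\le\varepsilon\lambda/n.$$

Consider the compact set $\mathcal L=\{f\le2\varepsilon\lambda/n\}$. On it, $\operatorname{Tr}\Sigma\le C$ and $|U^\top w|\ge(1-2\sqrt\varepsilon)\sqrt\lambda$. By (A.1), $\|\Delta\|_F\le C\sqrt{\varepsilon\lambda/n}$. Since $n\ge\max(\kappa,d)$, this implies $\|\Delta\|\le C\sqrt\varepsilon\,\lambda$ and $|e_1^\top\Sigma w|\le\sqrt\lambda/4$. The Gram determinants
$$\Sigma_{11}\Sigma_{22}-\Sigma_{12}^2,\qquad\Sigma_{11}|U^\top w|^2-(e_1^\top\Sigma w)^2$$
are therefore positive. So the continuous function
$$\chi(U)=\det(U^\top[e_1,e_2])\,\det(U^\top[e_1,w])$$
does not vanish on $\mathcal L$. It equals $\lambda w_2>0$ whenever $UU^\top=S$, while $\chi(U')=-\lambda w_2$.

Let $U_*$ minimize $f$ on the compact set $\mathcal L\cap\{\chi<0\}$. Then $f(U_*)\le\varepsilon\lambda/n$, so $U_*$ is an interior point. It is thus a local minimizer with $U_*U_*^\top\ne S$.

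Local minimizers are regular, so $Z_*=C_n^{1/2}U_*$ is a fixed point at which (2.2) is continuous. On a small ball around it, (A.18) holds with $h=\tilde f-\tilde f(Z_*)\ge0$. The length of an orbit in this ball is therefore at most a fixed multiple of $h(Z_0)^{1-\alpha}$. By continuity and induction, orbits that start close enough to $Z_*$ never leave the ball. ∎

### A.3 Proof of Proposition 4

Let $w\in\ker S$ be a unit vector. Choose a unit $\zeta$ with $V\zeta=\sqrt\lambda\,v$, where $v$ is a unit eigenvector of $S$ for $\lambda$. For $K=w\zeta^\top$,
$$\nabla^2f(V)[K,K]=\lambda\,\mathbb E_n\big[\langle w,x\rangle^2\langle v,x\rangle^2/b^2\big].$$
Since $b^{-2}$ decreases in $\langle v,x\rangle^2$, the mean of this quantity is at most $\lambda\,\mathbb Eb^{-2}$. By concavity of the logarithm,
$$\mathbb Eb^{-2}=\frac12\int_0^\infty\prod_j(1+s\lambda_j)^{-1/2}ds\le\frac12\int_0^\infty(1+s\lambda_1)^{-\operatorname{Tr}S/(2\lambda_1)}ds=\frac1{\operatorname{Tr}S-2\lambda_1}\le\frac3{\operatorname{Tr}S}.$$
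So, with probability at least $0.9$, we have $\nabla^2f(V)[K,K]\le60/\rho$ and $C_n\succeq I/2$.

Let $Z_*=C_n^{1/2}V$. The PSD operator $\nabla^2\tilde f(Z_*)$ vanishes on the tangent space of the orbit $\{Z_*O\}$. The matrix $C_n^{1/2}K$ has squared distance at least $1/2$ from that space. Hence there is a unit eigenvector $H$, normal to the orbit, with eigenvalue $s\le120/\rho$.

Start from $Z_0=Z_*+tH$. Then $Z_1=Z_*+t(1-s)H+O(t^2)$. As $t\to0$, the ratio of the squared BW distances tends to $(1-s)^2\ge1-240/\rho$. ∎
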